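\documentclass[leqno,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Op}{O_{\mathsf{P}}}
\newcommand{\op}{o_{\mathsf{P}}}
\newcommand{\refit}{\mathrm{refit}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\conv}[1]{\stackrel{#1}{\longrightarrow}}

\title{A short proof of the oracle theorem for $M$-estimation with a smooth reparameterization for sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishiyama stated an oracle theorem for an $\ell_1$-penalized $M$-estimator built on a smooth reparameterization map for sparsity (RePS). We give a short proof by inverting the map. A scaling inequality shows that RePS is a diffeomorphism of each orthant. The estimator and its refitted version then come from one strictly convex minimization, with no Jacobian formula and no restricted strong convexity assumption. The statement as printed is false, and we prove it with corrections that we show to be necessary. It concerns the local minimizer supported on the active set. For bounded dimension $p$ it holds in the whole claimed range $0<\lambda\ll n^{-1/2}$, and for growing $p$ the exact range is $0<\lambda\ll n^{-1/2}(\log p)^{-1/4}$. General losses also require $\log p\ll n^{2/3}$, while the linear and Cox models do not.
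\end{abstract}

\section{Introduction}

A sparse estimator has the oracle property if it selects the true variables and has the limit law that would be available if they were known. The Lasso \cite{Tib} generally lacks this property, which has been established for SCAD \cite{FL} and for bridge penalties \cite{KF,HHM}. Nishiyama \cite{Nis} keeps the $\ell_1$ penalty but puts it on a latent vector $\beta$, tied to the physical parameter by a smooth map $\theta=\phi(\beta)$. The main result of that paper (its Theorems 9 and 10) asserts support recovery, equivalence with the refitted estimator, and oracle normality. The argument works with $\beta$. It uses an explicit Jacobian and its determinant, a primal-dual witness construction with eigenvalue bounds, a separate consistency argument, and two Taylor expansions, each followed by the delta method. A later manuscript \cite{Nis2} treats a different map and a two-stage estimator, under convexity and restricted eigenvalue conditions. We know of no other proof for the map of \cite{Nis}.

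We work with $\theta$. The loss is then the ordinary oracle loss, and RePS contributes only a small smooth penalty. Reading a reparameterization as a penalty on the physical parameter is a known device \cite{Hoff,Kolb}, also noted in \cite{Nis2}. The difficulty with RePS is that it couples all coordinates and depends on $p$. We handle it by looking at the largest coordinate ratio, as is customary for subhomogeneous maps on cones \cite{AGLN}. The minimization over a small ball is classical; see \cite{FL}. The observation that $\phi$ is flat in the inactive directions comes from \cite{Nis}.

The paper provides the following.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \textbf{A shorter proof.} A scaling inequality replaces the Jacobian calculations, and a single expansion, \eqref{expansion}, gives consistency, equivalence and normality for both estimators.
\item \textbf{Fewer assumptions on the loss.} We use only conditions (i), (ii) and (iv) of \cite[Assumption 8]{Nis}. Restricted strong convexity, condition (iii), and the curvature bound of \cite[Lemma 6]{Nis} are not needed.
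\item \textbf{The correct statement.} The theorem cannot be proved exactly as printed. It holds for the oracle local minimizer, which is the reading given in \cite[Remark 7]{Nis}. It can fail for a global minimizer, even one close to the truth (Example \ref{ex:global}). Also, the proof in \cite{Nis} treats the active Jacobian as a fixed matrix, whereas it has order $(\log p)^{-1/4}$. For bounded $p$ we recover the claimed range of $\lambda$ in full. For growing $p$ we find the sharp conditions on $\lambda$ and $p$ (Theorem \ref{thm:normal} and Example \ref{ex:growth}).
\end{itemize}

\section{Framework and definitions}

\subsection{High-dimensional $M$-estimation}
Let $X\in\RR^{n\times p}$ be the design matrix, with $p=p_n\ge2$, and let $\mathcal{L}_n:\RR^n\to\RR$ be a random loss that is almost surely $C^2$. The true parameter $\theta^*$ has nonempty support $\cS$; neither $\cS$ nor $\theta^*_{\cS}$ depends on $n$. We identify a vector of $\RR^{\cS}$ with its extension by zeros to $\RR^p$. The oracle loss is
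\[
\Lambda(\theta)=\frac1n\mathcal{L}_n(X_{\cS}\theta),\qquad\theta\in\RR^{\cS}.
\]
We write $a_n\ll c_n$ for $a_n/c_n\to0$, and $\|\cdot\|$ for the Euclidean or operator norm.

\subsection{The RePS objective}
For fixed $\nu,\sigma>0$, the RePS map is
\[
\phi(\beta)_j=\beta_j\left(1-e^{-\nu|\beta_j|^3/M(\beta)}\right),\qquad
M(\beta)=\sigma\log\sum_{k=1}^p e^{\beta_k^2/\sigma}.
\]
It preserves signs and zeros. For $\lambda=\lambda_n>0$, the objective is
\[
Q(\beta)=\frac1n\mathcal{L}_n(X\phi(\beta))+\lambda\|\beta\|_1,\qquad\beta\in\RR^p.
\]
An estimator $\hat\beta_n$ with support $\hat{\cS}_n$ gives $\hat\theta_n=\phi(\hat\beta_n)$. Its refitted version is $\hat\theta_n^{\refit}=\phi(\hat\beta_n^{\refit})$, where $\hat\beta_n^{\refit}$ solves the unpenalized score equation on $\hat{\cS}_n$. When $\hat{\cS}_n=\cS$, this equation is $\nabla f=0$, where
\[
f(\beta)=\Lambda(\phi(\beta)),\qquad\beta\in\RR^{\cS}.
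\]

\section{Inverting the RePS map}

Let $\cO$ be the open orthant of $\RR^{\cS}$ that contains $\theta^*$. The results of this section are deterministic, and apply equally to any other fixed support and orthant.

\begin{lemma}[RePS expands ratios]\label{lem:ratio}
Let $\beta,\beta'$ have the same support and let $c\ge1$. If $|\phi(\beta')_j|\le c|\phi(\beta)_j|$ for all $j$, then $|\beta'_j|\le c|\beta_j|$ for all $j$. Consequently, $\phi$ is a $C^\infty$ diffeomorphism of $\cO$ onto itself.
\end{lemma}

\begin{proof}
Let $a=|\beta'_i/\beta_i|$ be the largest coordinate ratio on the support. We may suppose $a>1$. Since $\sum_k x_k^{a^2}\le(\sum_k x_k)^{a^2}$ for positive $x_k$,
\[
M(\beta')\le M(a\beta)\le a^2M(\beta).
\]
Hence $|\beta_i'|^3/M(\beta')\ge|\beta_i|^3/M(\beta)$. This gives $|\phi(\beta')_i|\ge a|\phi(\beta)_i|$, so $a\le c$.

In the coordinates $\log|\beta_j|$, the restriction of $\phi$ to $\cO$ is therefore a smooth self-map of $\RR^{\cS}$ that never decreases sup-norm distances. Such a map is injective and has an invertible derivative. Its image is open by the inverse function theorem, and closed because Cauchy sequences pull back to Cauchy sequences. Thus it is onto.
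\end{proof}

In particular, $\beta^*=\phi^{-1}(\theta^*)$ is well defined. To follow the dependence on $p$, put $b=(\log p)^{1/4}$ and define, on $\cO$,
\[
\Phi_p(u)=\phi(bu),\qquad\psi_p=\Phi_p^{-1},\qquad\rho_p=\|\psi_p\|_1 .
\]
The point $\beta=b\psi_p(\theta)$ has physical value $\theta$, and
\begin{equation}\label{physical}
Q(\beta)=\Lambda(\theta)+\lambda b\,\rho_p(\theta).
\end{equation}

\begin{lemma}[Uniformity in the dimension]\label{lem:uniform}
As $p\to\infty$,
\[
\Phi_p(u)_j\to\frac{\nu}{\sigma}u_j|u_j|^3,\qquad
\psi_p(\theta)_j\to\psi_\infty(\theta)_j:=\sgn(\theta_j)\Big(\frac{\sigma}{\nu}|\theta_j|\Big)^{1/4},
\]
with all derivatives, uniformly on compact subsets of $\cO$. On such a set, uniformly in $p$, each derivative of $\Phi_p$, $\psi_p$ and $\rho_p$ is bounded, and $\|\nabla\rho_p\|$ is bounded away from zero.
\end{lemma}

\begin{proof}
Since $p=e^{b^4}$,
\[
m_p(u):=\frac{M(bu)}{b^4}=\sigma+\frac{\sigma}{b^4}\log\Big(1+e^{-b^4}\sum_{j\in\cS}\big(e^{b^2u_j^2/\sigma}-1\big)\Big).
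\]
On a compact set, the sum and each of its derivatives are $O(e^{Cb^2})$ for some $C$. So $m_p\to\sigma$ with all derivatives. Now $\Phi_p(u)_j=u_j\,b(1-e^{-t/b})$ with $t=\nu|u_j|^3/m_p(u)$, and $b(1-e^{-t/b})\to t$ with all derivatives on bounded sets. This gives the first limit.

The images under $\phi$ of $b\psi_p(\theta)$ and $b\psi_\infty(\theta)$ therefore have coordinate ratios tending to one, locally uniformly. By Lemma \ref{lem:ratio}, $\psi_p\to\psi_\infty$ locally uniformly. The derivatives converge by repeated differentiation of $\nabla\psi_p=(\nabla\Phi_p\circ\psi_p)^{-1}$. Finally, $\rho_p=z^\top\psi_p$ for the sign vector $z$ of $\cO$, so $\nabla\rho_p=(\nabla\psi_p)^\top z\ne0$ for every $p\le\infty$. The uniform bounds follow from convergence for large $p$, and from continuity for the finitely many other $p$.
\end{proof}

\section{The inactive coordinates}

\begin{lemma}[Extension by zero]\label{lem:zero}
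A strict local minimizer of $Q$ on $\RR^{\cS}$ is a strict local minimizer of $Q$ on $\RR^p$.
\end{lemma}

\begin{proof}
Fix $n$ and the data. Let $v\in\RR^{\cS}$ range over a bounded set and let $w\in\RR^{\cS^c}$ be small. We have $M\ge\sigma\log2$ and $M(v,w)-M(v,0)=O(\|w\|_1^2)$. Also $|\phi(v,w)_j|\le\nu w_j^4/M(v,w)$ for $j\notin\cS$. Hence $\phi(v,w)-\phi(v,0)=O(\|w\|_1^2)$. The loss is locally Lipschitz, so
\[
Q(v,w)-Q(v,0)\ge\lambda\|w\|_1-C\|w\|_1^2
\]
with $C$ independent of $v$ and $w$. This is positive for small $w\ne0$.
\end{proof}

\section{Oracle asymptotic normality}

The following are conditions (i), (ii) and (iv) of \cite[Assumption 8]{Nis}, in our notation.

\begin{assumption}[Regularity on $\cS$]\label{ass}\leavevmode
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $\nabla^2\Lambda(\theta^*)\conv{\mathsf{P}}\Sigma\succ0$.
\item[(b)] $\xi_n:=\sqrt n\,\nabla\Lambda(\theta^*)\conv{d}\mathcal{N}(0,\Omega)$.
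\item[(c)] For some $\delta>0$ and $L_n=\Op(1)$, the bound $\|\nabla^2f(\beta)-\nabla^2f(\beta^*)\|\le L_n\|\beta-\beta^*\|$ holds on $\mathcal{B}_{\cS}(\delta)=\{\beta\in\RR^{\cS}:\|\beta-\beta^*\|_\infty\le\delta\}$.
\end{itemize}
\end{assumption}

We work under the rate conditions
\begin{equation}\label{rates}
\log p\ll n^{2/3},\qquad 0<\lambda\ll1/\log p .
\end{equation}
They allow every $0<\lambda\ll n^{-1/2}$ when $\log p=O(\sqrt n)$. The second also follows from the first whenever $\sqrt n\lambda b\to0$. By \eqref{rates} we can choose radii $r_n$ with
\[
n^{-1/2}+\lambda b\ll r_n\ll b^{-3}.
\]
Then $r_n\to0$, so the ball $V_n=\{\theta\in\RR^{\cS}:\|\theta-\theta^*\|\le r_n\}$ lies in $\cO$ for large $n$.

\begin{theorem}[Support recovery and equivalence]\label{thm:equiv}
Suppose that Assumption \ref{ass} and \eqref{rates} hold.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] With probability tending to one, exactly one local minimizer $\hat\beta_n$ of $Q$ on $\RR^p$ lies in $\phi^{-1}(V_n)$, this minimizer is strict, $\hat{\cS}_n=\cS$, and $\nabla f$ has exactly one zero $\hat\beta_n^{\refit}$ in $\phi^{-1}(V_n)$. (On the exceptional event, set both estimators to zero.)
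\item[(ii)] $\sqrt n(\hat\theta_{n,\cS}-\hat\theta_{n,\cS}^{\refit})=\op(1)$ if and only if $\lambda\ll n^{-1/2}(\log p)^{-1/4}$.
\end{itemize}
\end{theorem}

\begin{proof}
{\it Step 1: The physical Hessian is nearly constant.} We show that
\begin{equation}\label{hessian}
\sup_{\theta\in V_n}\|\nabla^2\Lambda(\theta)-\Sigma\|=\op(1).
\end{equation}
Since $f(\beta)=\Lambda(\Phi_p(\beta/b))$, conditions (a), (b) and Lemma \ref{lem:uniform} show that $\nabla f(\beta^*)$ and $\nabla^2f(\beta^*)$ are $\Op(1)$. For $\theta\in V_n$, the point $\beta=b\psi_p(\theta)$ is within $O(br_n)=o(1)$ of $\beta^*$. By (c), $\nabla^2f(\beta)$ and hence $\nabla f(\beta)$ differ from their values at $\beta^*$ by $\Op(br_n)$, uniformly. The derivatives of $\psi_p$ vary by $O(r_n)$ on $V_n$. Thus
\[
\nabla^2\Lambda(\theta)=b^2\,\nabla\psi_p(\theta)^\top\nabla^2f(\beta)\nabla\psi_p(\theta)+b\sum_{j\in\cS}\partial_jf(\beta)\nabla^2\psi_{p,j}(\theta)
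\]
varies by $\Op(b^3r_n)=\op(1)$ on $V_n$. With (a), this gives \eqref{hessian}.

\medskip\noindent
{\it Step 2: One minimization for both estimators.} For $\mu\in\{0,\lambda\}$ put $R_\mu=\Lambda+\mu b\rho_p$, and let $d_n=\nabla\rho_p(\theta^*)$. By \eqref{hessian}, (b) and Lemma \ref{lem:uniform},
\[
\nabla^2R_\mu=\Sigma+\op(1)\ \text{ uniformly on }V_n,\qquad
\nabla R_\mu(\theta^*)=n^{-1/2}\xi_n+\mu b\,d_n=\op(r_n).
\]
On the boundary of $V_n$, Taylor's formula gives
\begin{equation}\label{boundary}
R_\mu(\theta)-R_\mu(\theta^*)\ge\big(\tfrac12\lambda_{\min}(\Sigma)-\op(1)\big)r_n^2 .
\end{equation}
So, with probability tending to one, $R_\mu$ is strictly convex on $V_n$ and has an interior minimizer $\theta_\mu$, which is its only stationary point there. Integrating $\nabla^2R_\mu$ along the segment from $\theta^*$ to $\theta_\mu$ gives $0=\nabla R_\mu(\theta^*)+(\Sigma+\op(1))(\theta_\mu-\theta^*)$, that is,
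\begin{equation}\label{expansion}
\sqrt n(\theta_\mu-\theta^*)=-\big(\Sigma^{-1}+\op(1)\big)\big(\xi_n+\sqrt n\,\mu b\,d_n\big).
\end{equation}

\medskip\noindent
{\it Step 3: Conclusion.} On $\cO$ we have $Q=R_\lambda\circ\phi$ by \eqref{physical}, and $f=R_0\circ\phi$. A diffeomorphism preserves stationary points and strict local minimizers. Lemmas \ref{lem:ratio} and \ref{lem:zero} therefore give (i), with $\hat\theta_{n,\cS}=\theta_\lambda$ and $\hat\theta^{\refit}_{n,\cS}=\theta_0$. Subtracting the two cases of \eqref{expansion} yields
\[
\sqrt n(\theta_\lambda-\theta_0)=-\sqrt n\,\lambda b\,\big(\Sigma^{-1}+\op(1)\big)d_n+\op(1).
\]
Since $\|d_n\|$ is bounded away from zero and infinity, (ii) follows.
\end{proof}

\begin{theorem}[Oracle asymptotic normality]\label{thm:normal}
Under Assumption \ref{ass} and \eqref{rates},
\[
\sqrt n(\hat\theta^{\refit}_{n,\cS}-\theta^*_{\cS})\conv{d}\mathcal{N}(0,\Sigma^{-1}\Omega\Sigma^{-1}).
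\]
The same limit holds for $\sqrt n(\hat\theta_{n,\cS}-\theta^*_{\cS})$ if and only if $\lambda\ll n^{-1/2}(\log p)^{-1/4}$.
\end{theorem}

\begin{proof}
Both limits follow from \eqref{expansion} and Slutsky's theorem. If $\sqrt n\lambda b\not\to0$, then along a subsequence $\sqrt n\lambda b\,d_n$ either has a nonzero limit or diverges in norm. By \eqref{expansion}, the limit law has nonzero mean in the first case, and tightness fails in the second.
\end{proof}

\begin{remark}[Agreement with the original estimator]
The curvature bound in \cite[Lemma 6]{Nis} is imposed to make $Q$ strictly convex on $\mathcal{B}_{\cS}(\delta)$, and the estimator analyzed there is the minimizer on that set. Whenever this convexity holds, that minimizer equals $\hat\beta_n$ with probability tending to one, because $\hat\beta_n$ is a local minimizer and $\|\hat\beta_n-\beta^*\|=\Op(br_n)=\op(1)$.
\end{remark}

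\begin{remark}[The logarithmic factor is unavoidable]
The choice $p=n^2$, $\lambda=n^{-1/2}(\log p)^{-1/4}$ is allowed in \cite{Nis}, but it produces a biased limit. Choosing another local minimizer does not help. Indeed, let $\log p\ll n^{2/3}$, and suppose that a local minimizer with support $\cS$ has a $\sqrt n$-consistent physical value $\theta$. Step 1 applies for any $r_n\ll b^{-3}$, so stationarity gives $\lambda b\nabla\rho_p(\theta)=-\nabla\Lambda(\theta)=\Op(n^{-1/2})$. Hence $\lambda b=O(n^{-1/2})$, \eqref{rates} holds, and the minimizer equals $\hat\beta_n$ with probability tending to one.
\end{remark}

\section{Applications}

Condition (c) and the bound $r_n\ll b^{-3}$ served only to obtain \eqref{hessian} and $r_n\to0$. In the two models below, \eqref{hessian} holds for every $r_n\to0$. Both theorems then hold for arbitrary $p$, with \eqref{rates} replaced by $\lambda b\to0$.

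Both losses are convex, so the lower bound \eqref{boundary} for $\Lambda=R_0$ extends to the complement of $V_n$ in $\RR^{\cS}$. If we take $r_n^2\gg\lambda b$, this bound exceeds $\lambda\|\beta^*\|_1=O(\lambda b)$. Thus, with probability tending to one, $\hat\beta_n$ also minimizes $Q$ over all of $\RR^{\cS}$.

\subsection{High-dimensional linear regression}
Let $y=X\theta^*+\epsilon$, with $\epsilon\sim\mathcal{N}(0,\sigma_\epsilon^2I_n)$ independent of $X$, and let $\mathcal{L}_n(\gamma)=\frac12\|y-\gamma\|^2$. Suppose that $n^{-1}X_{\cS}^\top X_{\cS}\to\Sigma\succ0$ in probability. This matrix equals $\nabla^2\Lambda$ everywhere, which gives \eqref{hessian}. Given $X$, the vector $\xi_n=-n^{-1/2}X_{\cS}^\top\epsilon$ is Gaussian, so (b) holds with $\Omega=\sigma_\epsilon^2\Sigma$. The oracle limit is $\mathcal{N}(0,\sigma_\epsilon^2\Sigma^{-1})$.

\subsection{High-dimensional Cox regression}
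Let $\mathcal{L}_n$ be the negative log partial likelihood of i.i.d.\ observations from Cox's model on $[0,\tau]$, with conditionally independent censoring. Suppose that the baseline hazard is integrable, that the probability of being at risk at $\tau$ is positive, and that the oracle information matrix $\Sigma$ is positive definite. Suppose also that the supremum of $\|x_{\cS}\|^2\exp(x_{\cS}^\top\theta)$ over a neighborhood of $\theta^*$ is integrable.

Under these conditions, Andersen and Gill \cite[Theorem 4.1 and the proof of Theorem 3.2]{AG} show that $\xi_n\conv{d}\mathcal{N}(0,\Sigma)$, and that $\nabla^2\Lambda(\theta_n)\to\Sigma$ in probability for every random sequence $\theta_n\to\theta^*$ in probability. These are (b) and \eqref{hessian}, so the oracle limit is $\mathcal{N}(0,\Sigma^{-1})$. It matters here that we do not use the restricted strong convexity assumption of \cite{Nis}, since it fails in this model \cite[Remark 2.3]{Nis2}.

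\section{Counterexamples}

This section is not used in the proofs. It shows that the other two corrections to the statement are necessary. In both examples $\theta^*=(1,0,\dots,0)$ and $p\to\infty$. By Lemma \ref{lem:uniform}, uniformly on $\mathcal{B}_{\cS}(\delta)$,
\begin{equation}\label{scalar}
\phi\to1,\qquad\phi'\asymp b^{-1},\qquad\phi''=O(b^{-2}),\qquad\phi'''=O(b^{-3}).
\end{equation}
Both losses satisfy $\nabla^2\mathcal{L}_n\succeq I_n$, $\Lambda''\le3$, and (a), (b) with $\Sigma=\Omega=1$. The normalized curvature distortion of \cite{Nis} is $\Lambda'(\phi)\phi''$. It is $\Op(n^{-1/2})$ at $\beta^*$ and $\op(\inf(\phi')^2)$ on $\mathcal{B}_{\cS}(\delta)$. So all the conditions imposed on the loss in \cite{Nis} hold once (c) is checked.

\begin{example}[A global minimizer near $\beta^*$ with the wrong support]\label{ex:global}
Take the linear model with $\sigma_\epsilon=1$, $p=n^2$ and $\lambda=n^{-2}$. Let the first two columns of $X$ be orthogonal with squared norm $n$, and let the others be zero. Condition (c) follows from \eqref{scalar}. Up to a constant,
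\[
Q(\beta)=\frac12\sum_{j=1}^2(\phi(\beta)_j-Z_j)^2+\lambda\|\beta\|_1,\qquad(Z_1,Z_2)\sim\mathcal{N}\big((1,0),n^{-1}I_2\big).
\]
Let $\check\beta$ be a global minimizer and $\tilde\beta=\phi^{-1}(Z_1,Z_2,0,\dots,0)$. Comparison with $\phi^{-1}(2,2,0,\dots,0)$ through Lemmas \ref{lem:ratio} and \ref{lem:uniform} gives $\|\tilde\beta\|_1\le Cb$ with probability tending to one. From $Q(\check\beta)\le Q(\tilde\beta)$ we obtain
\[
\|\check\beta\|_1\le\|\tilde\beta\|_1,\qquad\phi(\check\beta)_j=Z_j+\op(n^{-1/2})\quad(j=1,2).
\]
Thus $\check\beta_2\ne0$ with probability tending to one.

Nevertheless, $\check\beta$ is close to $\beta^*$. If $\|\beta\|_1\le Cb$, then $\sum_j(e^{\beta_j^2/\sigma}-1)\le e^{C^2b^2/\sigma}=n^{o(1)}$. Hence $M(\beta)=\sigma b^4+O(1/n)$ and
\[
\phi(\beta)_j=k(\beta_j)\big(1+O(1/n)\big),\qquad k(t)=t\big(1-e^{-\nu|t|^3/(\sigma b^4)}\big).
\]
Since $k(t)/t$ increases with $|t|$, both $\check\beta_1/\beta_1^*$ and $\tilde\beta_1/\beta_1^*$ are $1+\Op(n^{-1/2})$. Since $|k(t)|\asymp(t/b)^4$ for $|t|\le Cb$, we have $\tilde\beta_2=\Op(bn^{-1/8})$. The inequality $\|\check\beta\|_1\le\|\tilde\beta\|_1$ now gives $\|\check\beta-\beta^*\|_1=\op(1)$. This contradicts \cite[Lemma 6]{Nis}, according to which a local minimizer within a fixed small distance of $\beta^*$ must be the oracle estimator.
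\end{example}

\begin{example}[The exponent $2/3$ is sharp]\label{ex:growth}
Let $p=\lceil\exp(n^{2/3})\rceil$, let the first column of $X$ consist of ones, and let the $y_i$ be independent $\mathcal{N}(1,1)$. Put
\[
\mathcal{L}_n(\gamma)=\sum_{i=1}^n\Big\{\frac12(y_i-\gamma_i)^2+\frac12(\gamma_i-1)^2+\frac1n\cos\big(\sqrt n(\gamma_i-1)\big)\Big\}.
\]
With $u=\sqrt n(\theta-1)$ and $Z=\sqrt n(\bar y-1)\sim\mathcal{N}(0,1)$,
\[
\sqrt n\,\Lambda'(\theta)=2u-\sin u-Z,\qquad\Lambda''(\theta)=2-\cos u,\qquad|\Lambda'''(\theta)|\le\sqrt n .
\]
By \eqref{scalar}, $f'''=\Op(\sqrt n/b^3)=\Op(1)$ on $\mathcal{B}_{\cS}(\delta)$, so (c) holds. The nonzero root of the refit equation on $\cS$ satisfies $2u-\sin u=Z$. The law of this $u$ does not depend on $n$, and $|u|<|Z|$ almost surely. Hence the refitted estimator does not have the limit $\mathcal{N}(0,1)$.
\end{example}

\section{Concluding remarks}

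By \eqref{physical} and Lemma \ref{lem:uniform}, RePS acts on the active orthant, for large $p$, like the bridge penalty $\lambda(\sigma\log p/\nu)^{1/4}\sum_j|\theta_j|^{1/4}$. This accounts for the logarithmic factor in Theorem \ref{thm:normal}. As in \cite{FL}, the theorem describes a particular local minimizer and does not say that a given algorithm finds it. Finding it requires information about the inactive columns of $X$, on which the assumptions above are silent. The two-stage procedure of \cite{Nis2} addresses that question for a different map.

\end{document}
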